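# Exact entanglement cost of bosonic Gaussian channels under PPT-preserving operations and under LOCC

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exact entanglement cost of every bosonic Gaussian channel on finitely many modes, when operations that completely preserve positivity of the partial transpose (PPT) are free. The channel may have inputs and outputs in both laboratories. The parallel and sequential costs both equal the Holevo–Werner partial transposition bound, which is given by the eigenvalues of one explicit matrix. This proves a conjecture of Wang and Wilde, including its pure-loss and pure-amplifier cases, for any number of modes. For point-to-point Gaussian channels, even with causal memory, we find the least Schmidt rank needed for sequential simulation up to an additive 2, at every blocklength.

We also determine the exact cost of Gaussian states and point-to-point Gaussian channels under local operations and classical communication (LOCC). It is zero for separable states and entanglement-breaking channels, and infinite otherwise. The reason is that almost every vector in any pure-state decomposition of an entangled Gaussian state, PPT or not, has infinite Schmidt rank. Finally, we show that the parallel and sequential exact costs need not agree outside the Gaussian setting. Under LOCC, there are qubit channels whose sequential cost is one ebit and whose parallel cost is arbitrarily small.

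## I. Introduction

### A. Background

The entanglement cost of a quantum channel is the least number of Bell pairs (ebits) per use with which two distant parties can simulate it [BBCW13]. Its value depends on three choices. The free operations may be LOCC or the larger class of completely-PPT-preserving channels. The simulation may be approximate or exact. It may also be parallel, with all inputs supplied at once, or sequential, with each output delivered before the next input arrives [Wil18].

Audenaert, Plenio, and Eisert showed that the exact PPT cost of a state equals its logarithmic negativity whenever $|\rho^\Gamma|^\Gamma\ge0$, where $\Gamma$ is the partial transpose. They verified this condition for Gaussian states [APE03]. Wang and Wilde introduced the exact parallel and sequential costs of a channel and proposed the $\kappa$-entanglement as a formula for both [WW23]. Channels with inputs and outputs in both laboratories were considered in [BDWW19, GS21].

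The general formula rested on an additivity property that turned out to be false [LMR25, WW24]. For finite-dimensional states the correct answer is now known. It is given by a hierarchy of semidefinite programs [LMR25] that terminates at a finite level [MSL26]. The bound on that level grows with the dimension, so these results do not cover bosonic systems.

Using the resource states of [LMGA17], Wang and Wilde evaluated the exact PPT cost of the single-mode thermal, amplifier, and additive-noise channels that are not quantum limited. In each case they obtained the partial transposition bound $Q_\Theta$ of Holevo and Werner [HW01]. They conjectured that this holds for the pure-loss and pure-amplifier channels, and indeed for every Gaussian channel. They singled out this conjecture as their main open question. Recent work on Gaussian entanglement cost [Ade26, GA26] concerns a different task, LOCC simulation with vanishing error.

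### B. Summary of results

We prove the conjecture. To a Gaussian channel $\mathcal N$ on finitely many modes we associate an explicit number $c(\mathcal N)\in[1,\infty]$. We show that its parallel and sequential exact PPT costs satisfy
$$E^{(p)}_{\rm PPT}(\mathcal N)=E^{(s)}_{\rm PPT}(\mathcal N)=Q_\Theta(\mathcal N)=\log_2c(\mathcal N).$$
The channel may be a two-way interaction, and its noise matrix may be singular. The proof does not use additivity of the $\kappa$-entanglement.

Section II fixes definitions. Section III constructs a noisier Gaussian channel whose partial transpose dominates that of $\mathcal N$. The idea is to apply the absolute-value argument of [APE03] to the noise functional of [HW01].

Section IV proves the formula above (Theorem 4). It also treats channels with causal memory, provided that the noise matrix is nonsingular, which is automatic for point-to-point channels of finite cost. For these channels, the least Schmidt rank needed for sequential simulation lies between $c(\mathcal N)$ and $c(\mathcal N)+2$ (Theorem 5).

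Section V concerns LOCC. We prove that an entangled Gaussian state has no component of finite Schmidt number (Theorem 6). Hence no finite number of ebits suffices for even one exact use of a point-to-point Gaussian channel that is not entanglement breaking. We then exhibit qubit channels for which the parallel and sequential exact LOCC costs differ (Theorem 8). Section VI evaluates the PPT cost for several optical channels.

## II. Gaussian channels and exact simulation

### A. Bipartite Gaussian channels

The quadratures $\hat r=(\hat q_1,\hat p_1,\dots,\hat q_m,\hat p_m)$ of $m$ modes satisfy $[\hat r_j,\hat r_k]=i\Omega_{jk}$, where
$$\Omega=J^{\oplus m},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The characteristic function of an operator $\sigma$ is $\chi_\sigma(\xi)=\operatorname{Tr}[\sigma e^{i\xi^T\hat r}]$. A centered Gaussian state has $\chi(\xi)=e^{-\xi^TV\xi/4}$, where its covariance matrix obeys $V+i\Omega\ge0$. Displacements are local unitaries, so we omit them from states and channels.

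Every mode belongs to Alice or to Bob. Let $\Lambda$ reverse the sign of Bob's momenta, and put $\tilde\Omega=\Lambda\Omega\Lambda$. The partial transpose of Bob's modes in the number basis is unitary on the Hilbert–Schmidt class, and $\chi_{\sigma^\Gamma}(\xi)=\chi_\sigma(\Lambda\xi)$.

A *bipartite Gaussian channel* is specified by a real matrix $X$ and a real symmetric noise matrix $Y$, through
$$\chi_{\mathcal N(\sigma)}(\xi)=f(\xi)\,\chi_\sigma(X^T\xi),\qquad f(\xi)=e^{-\xi^TY\xi/4}.\tag{1}$$
Define
$$\Delta=\Omega_{\rm out}-X\Omega_{\rm in}X^T,\qquad \tilde\Delta=\tilde\Omega_{\rm out}-X\tilde\Omega_{\rm in}X^T .$$
Equation (1) defines a channel exactly when $Y+i\Delta\ge0$. The channel is *point-to-point* if all inputs are Alice's and all outputs are Bob's. A Gaussian state is a channel with no input modes, for which $Y=V$ and $\tilde\Delta=\tilde\Omega$.

**Definition 1.** Let $Y\ge0$ be real symmetric and let $D$ be real antisymmetric. If $\ker Y\subseteq\ker D$, set
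$$c(Y,D)=\prod_\lambda\max\{1,\lambda\}.$$
Here $\lambda$ runs, with multiplicity, over the eigenvalues of the Hermitian matrix $Y^{-1/2}(iD)Y^{-1/2}$, and the inverse is taken on the support. Otherwise set $c(Y,D)=\infty$. For a Gaussian channel, put $c(\mathcal N)=c(Y,\tilde\Delta)$.

The number $c(\mathcal N)$ is multiplicative under tensor products. If $V>0$ and $L$ has full row rank, then $(LVL^T)^{-1/2}LV^{1/2}$ is a co-isometry. Cauchy interlacing therefore gives
$$c(LVL^T,LDL^T)\le c(V,D).\tag{2}$$

We use two standard facts. The first is the formula for the negativity of a Gaussian state [VW02]:
$$\|\rho^\Gamma\|_1=c(V,\tilde\Omega).\tag{3}$$

For the second, call a continuous function $h$ *$D$-positive* if all matrices
$$\big[h(\xi_j-\xi_k)\,e^{i\xi_j^TD\xi_k/2}\big]_{j,k}$$
are positive semidefinite. The characteristic function of a positive trace-class operator is $\Omega$-positive. The function $e^{-\xi^TY\xi/4}$ is $D$-positive whenever $Y+iD\ge0$. The fact we need is that replacing $f$ in (1) by any $\Delta$-positive function $h$ yields $h(0)$ times a quantum channel [DVV77, HW01].

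### B. Exact parallel and sequential simulation

For a bipartite channel $\mathcal P$, define $\mathcal P^\Gamma(\sigma)=\mathcal P(\sigma^\Gamma)^\Gamma$ on finite matrices in the number basis. The channel is *completely PPT preserving* if $\mathcal P^\Gamma$ extends to a channel. Truncation in the number basis then shows that $\mathcal P^\Gamma(\sigma^\Gamma)=\mathcal P(\sigma)^\Gamma$ whenever $\sigma$ and $\sigma^\Gamma$ are both trace class. Thus this class is closed under composition. It contains LOCC.

The partial transposition bound is
$$Q_\Theta(\mathcal N)=\log_2\|\mathcal N^\Gamma\|_\diamond ,$$
understood to be infinite if $\mathcal N^\Gamma$ is unbounded.

Let $\Phi_M$ be the maximally entangled state of Schmidt rank $M$, and let $\mathcal F\in\{{\rm PPT},{\rm LOCC}\}$ denote the free channels. We follow the definitions of [WW23].

- $M^{(p)}_{\mathcal F}(\mathcal N)$ is the least $M$ such that $\mathcal N=\mathcal P(\,\cdot\otimes\Phi_M)$ for a free channel $\mathcal P$.
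- Suppose that the inputs and outputs of $\mathcal N$ are divided into rounds. Then $M^{(s)}_{\mathcal F}(\mathcal N)$ is defined in the same way, except that $\mathcal P$ must be a composition of free channels, one per round. The channel for round $t$ takes the inputs of that round and a bipartite memory. It returns the outputs of that round and a new memory. The initial memory is $\Phi_M$.

These numbers are infinite if no such $M$ exists, and $M^{(p)}_{\mathcal F}\le M^{(s)}_{\mathcal F}$. With one use per round, the exact entanglement costs are
$$E^{(p)}_{\mathcal F}(\mathcal N)=\limsup_{n\to\infty}\frac1n\log_2M^{(p)}_{\mathcal F}(\mathcal N^{\otimes n}),\qquad E^{(s)}_{\mathcal F}(\mathcal N)=\limsup_{n\to\infty}\frac1n\log_2M^{(s)}_{\mathcal F}(\mathcal N^{\otimes n}).$$

## III. Partial transpose of a Gaussian channel

### A. Domination by a noisier Gaussian channel

**Proposition 1.** Let $\mathcal N$ be a bipartite Gaussian channel with $c=c(\mathcal N)<\infty$. Then there is a Gaussian channel $\mathcal Q$ such that both maps $c\,\mathcal Q^\Gamma\pm\mathcal N^\Gamma$ are completely positive.

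**Proof.** The map $\mathcal N^\Gamma$ has the form (1), with $X$ replaced by $X'=\Lambda X\Lambda$ and $f$ replaced by $f\circ\Lambda$. Moreover,
$$\Omega_{\rm out}-X'\Omega_{\rm in}X'^T=\Lambda\tilde\Delta\Lambda .$$
It therefore suffices to find $Y'\ge Y$ such that both functions
$$c\,e^{-\xi^TY'\xi/4}\pm f(\xi)\tag{4}$$
are $\tilde\Delta$-positive. Indeed, $Y'+i\Delta\ge0$ then holds, so $(X,Y')$ defines a channel $\mathcal Q$. The second fact in Section II A shows that $c\,\mathcal Q^\Gamma\pm\mathcal N^\Gamma$ are completely positive.

Both $Y$ and $\tilde\Delta$ vanish on $\ker Y$. On the support of $Y$, bring the antisymmetric matrix $Y^{-1/2}\tilde\Delta Y^{-1/2}$ to its real normal form. This gives linear coordinates $\xi=(\xi_1,\dots,\xi_k,\xi_0)$, with $\xi_1,\dots,\xi_k\in\mathbb R^2$, in which
$$Y=I_{2k}\oplus Y_0,\qquad \tilde\Delta=\nu_1J\oplus\dots\oplus\nu_kJ\oplus\tilde\Delta_0 .$$
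Here $\nu_1,\dots,\nu_k$ are the eigenvalues in Definition 1 that exceed one. Thus $c=\prod_j\nu_j$ and $Y_0+i\tilde\Delta_0\ge0$. In particular, $f_0(\xi_0)=e^{-\xi_0^TY_0\xi_0/4}$ is $\tilde\Delta_0$-positive.

For $-1<u<1$, consider the single-mode trace-class operator
$$\theta_u=(1-u)\sum_{l\ge0}u^l|l\rangle\langle l|.$$
The generating function of the Laguerre polynomials gives
$$\chi_{\theta_u}(\zeta)=\exp\!\Big(-\frac{1+u}{1-u}\,\frac{|\zeta|^2}{4}\Big).$$
Choose $u_j=(1-\nu_j)/(1+\nu_j)\in(-1,0)$. Then
$$\frac{1+u_j}{1-u_j}=\frac1{\nu_j},\qquad |\theta_{u_j}|=\nu_j\,\theta_{-u_j}.$$
Set $\theta=\bigotimes_j\theta_{u_j}$ and $\zeta=(\sqrt{\nu_1}\,\xi_1,\dots,\sqrt{\nu_k}\,\xi_k)$. We obtain
$$\chi_\theta(\zeta)f_0(\xi_0)=f(\xi),\qquad \chi_{|\theta|}(\zeta)f_0(\xi_0)=c\,e^{-\xi^TY'\xi/4},$$
where
$$Y'=\nu_1^2I_2\oplus\dots\oplus\nu_k^2I_2\oplus Y_0\ \ge\ Y .$$

The functions (4) thus equal $\chi_{|\theta|\pm\theta}(\zeta)f_0(\xi_0)$. Since $|\theta|\pm\theta\ge0$, the first factor is $(\bigoplus_j\nu_jJ)$-positive as a function of $(\xi_1,\dots,\xi_k)$. By the Schur product theorem, its product with $f_0$ is $\tilde\Delta$-positive. ∎

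### B. Evaluation of the partial transposition bound

Holevo and Werner evaluated $Q_\Theta$ for point-to-point Gaussian channels [HW01]. We give a proof that also covers two-way channels and singular matrices.

To each input mode associate a reference mode in the same laboratory. Let $Z$ reverse all reference momenta, and define
$$L=\begin{pmatrix}I&-XZ\end{pmatrix},$$
where the first block acts on the output modes and the second on the reference modes. Conjugation by $Z$ changes the sign of both $\Omega$ and $\tilde\Omega$. Hence
$$L\Omega L^T=\Delta,\qquad L\tilde\Omega L^T=\tilde\Delta.\tag{5}$$

**Proposition 2.** Every bipartite Gaussian channel satisfies $\|\mathcal N^\Gamma\|_\diamond=c(\mathcal N)$.

**Proof.** Write $c=c(\mathcal N)$. If $c<\infty$, then $\mathcal N^\Gamma$ is the difference of the completely positive maps $\frac12(c\,\mathcal Q^\Gamma\pm\mathcal N^\Gamma)$. These multiply traces by $(c\pm1)/2$, so $\|\mathcal N^\Gamma\|_\diamond\le c$.

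For the opposite inequality, put each input mode and its reference in a two-mode squeezed vacuum with squeezing parameter $s$. The resulting state $\phi_s$ is real in the number basis and is a product between the two laboratories. Therefore $\phi_s^\Gamma=\phi_s$. The output $\sigma_s=(\mathcal N\otimes{\rm id})(\phi_s)$ is Gaussian and satisfies $\sigma_s^\Gamma=(\mathcal N^\Gamma\otimes{\rm id})(\phi_s)$.

In $\phi_s$, the operators $\hat r_{\rm in}-Z\hat r_{\rm ref}$ have covariance matrix $2e^{-2s}I$. The covariance matrix $V_s>0$ of $\sigma_s$ thus obeys
$$LV_sL^T=Y_s:=Y+2e^{-2s}XX^T .$$
Equations (2), (3), and (5) give
$$\|\mathcal N^\Gamma\|_\diamond\ge\|\sigma_s^\Gamma\|_1=c(V_s,\tilde\Omega)\ge c(Y_s,\tilde\Delta).$$

If $c<\infty$, apply (2) again to restrict both forms to the support of $Y$. By continuity of eigenvalues, the resulting lower bound tends to $c$ as $s\to\infty$.

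If $c=\infty$, choose real vectors $a\in\ker Y$ and $b$ with $a^T\tilde\Delta b=1$. Restricting to their span gives
$$c(Y_s,\tilde\Delta)\ge\big[(a^TY_sa)(b^TY_sb)\big]^{-1/2},$$
which tends to infinity. ∎

## IV. Exact PPT entanglement cost of Gaussian channels

### A. Exact parallel and sequential costs

The following construction is due to [APE03] for states and to [WW23] for channels.

**Lemma 3.** Let $\mathcal N$ and $\mathcal Q$ be bipartite channels, and let $k\ge1$ be such that $k\,\mathcal Q^\Gamma\pm\mathcal N^\Gamma$ are completely positive. For every integer $M\ge k+1$, there is a completely-PPT-preserving channel $\mathcal P$ with $\mathcal N=\mathcal P(\,\cdot\otimes\Phi_M)$.

**Proof.** Define the channel
$$\mathcal P(\sigma\otimes\tau)=\mathcal N(\sigma)\operatorname{Tr}[\Phi_M\tau]+\mathcal Q(\sigma)\operatorname{Tr}[(I-\Phi_M)\tau].$$
It implements $\mathcal N$ when $\tau=\Phi_M$. We have $\Phi_M^\Gamma=(\Pi^{\mathcal S}-\Pi^{\mathcal A})/M$, where $\Pi^{\mathcal S}$ and $\Pi^{\mathcal A}$ project onto the symmetric and antisymmetric subspaces. Hence
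$$M\mathcal P^\Gamma=\big[(M-1)\mathcal Q^\Gamma+\mathcal N^\Gamma\big]\otimes\operatorname{Tr}[\Pi^{\mathcal S}\,\cdot\,]+\big[(M+1)\mathcal Q^\Gamma-\mathcal N^\Gamma\big]\otimes\operatorname{Tr}[\Pi^{\mathcal A}\,\cdot\,].$$
Adding the two hypotheses shows that $\mathcal Q^\Gamma$ is completely positive. Since $M-1\ge k$, both terms above are completely positive. ∎

**Theorem 4 (Exact PPT cost).** Let $\mathcal N$ be a bipartite Gaussian channel on finitely many modes, and let $c=c(\mathcal N)$. Then
$$E^{(p)}_{\rm PPT}(\mathcal N)=E^{(s)}_{\rm PPT}(\mathcal N)=Q_\Theta(\mathcal N)=\log_2c .$$
If $c=1$, no entanglement is needed. If $c=\infty$, no finite Schmidt rank suffices for a single use. If $1<c<\infty$, then for every $n$,
$$c^n\le M^{(p)}_{\rm PPT}(\mathcal N^{\otimes n})\le c^n+2,\qquad M^{(s)}_{\rm PPT}(\mathcal N^{\otimes n})\le\frac{c+1}{c-1}\,c^n .$$

**Proof.** Suppose that a Gaussian channel $\mathcal M$ equals $\mathcal P(\,\cdot\otimes\omega)$, where $\mathcal P$ is completely PPT preserving and $\omega^\Gamma$ is trace class. Then $\mathcal M^\Gamma=\mathcal P^\Gamma(\,\cdot\otimes\omega^\Gamma)$, and Proposition 2 gives
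$$c(\mathcal M)\le\|\omega^\Gamma\|_1.\tag{6}$$
Taking $\mathcal M=\mathcal N^{\otimes n}$ and $\omega=\Phi_M$ yields $M\ge c^n$. This proves the lower bounds and settles the case $c=\infty$.

If $c=1$, then $Y+i\tilde\Delta\ge0$, so $\mathcal N$ is itself free. Assume now that $1<c<\infty$. Proposition 1 and Lemma 3, applied to $\mathcal N^{\otimes n}$, give a parallel simulation with $M=\lceil c^n\rceil+1$.

For the sequential simulation we use the scheme of [WW23], in which each round also prepares the resource for the remaining rounds. Let $\pi_m$ be the maximally mixed state on $\mathbb C^m\otimes\mathbb C^m$. Then $m\pi_m^\Gamma\pm\Phi_m^\Gamma\ge0$. Regarding states as preparation channels, we have
$$cm\,\mathcal Q^\Gamma\otimes\pi_m^\Gamma\pm\mathcal N^\Gamma\otimes\Phi_m^\Gamma=\frac12\sum_{e=\pm1}\big(c\,\mathcal Q^\Gamma+e\,\mathcal N^\Gamma\big)\otimes\big(m\pi_m^\Gamma\pm e\,\Phi_m^\Gamma\big),$$
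which is completely positive. By Lemma 3, a free channel can therefore consume $\Phi_{\lceil cm\rceil+1}$, implement one use of $\mathcal N$, and return $\Phi_m$ in tensor product with everything else.

Put $M_0=1$ and $M_j=\lceil cM_{j-1}\rceil+1$. Starting from $\Phi_{M_n}$, we can perform $n$ such rounds. Since $M_j\le cM_{j-1}+2$,
$$M_n\le c^n+2\,\frac{c^n-1}{c-1}\le\frac{c+1}{c-1}\,c^n .$$
Taking logarithms and dividing by $n$ completes the proof. ∎

### B. Gaussian resource states and channels with memory

Suppose that the modes of a Gaussian channel are divided into rounds. We call the channel *causal* if $X$ is block lower triangular, so that the outputs of a round do not depend on later inputs. The noise matrix may correlate different rounds arbitrarily. Tensor powers of a fixed channel are a special case.

Part (a) of the next theorem is a multimode version of the single-mode resource constructions in [LMGA17, TDR18]. It needs only finitely squeezed states, including for quantum-limited channels.

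**Theorem 5.** Let $\mathcal N$ be a bipartite Gaussian channel with $Y>0$, and let $c=c(\mathcal N)$.

(a) For every $\delta>0$, LOCC can simulate $\mathcal N$ exactly from a Gaussian state $\omega$ with $\|\omega^\Gamma\|_1\le c+\delta$. No state with $\|\omega^\Gamma\|_1<c$ suffices, even with completely-PPT-preserving channels.

(b) If $\mathcal N$ is causal, then, regardless of the number of rounds,
$$c\le M^{(p)}_{\rm PPT}(\mathcal N)\le M^{(s)}_{\rm PPT}(\mathcal N)\le c+2 .$$

The hypothesis $Y>0$ holds for every point-to-point Gaussian channel with $c(\mathcal N)<\infty$.

**Proof.** Both lower bounds follow from (6). We construct $\omega$ on the output and reference modes of Section III B.

First we find a valid covariance matrix $V^{(0)}$ with $LV^{(0)}L^T=Y$. Use the injective map $L^T$ to identify the output phase space with $U=\operatorname{ran}L^T$. By (5), the symplectic form restricts to $\Delta$ on $U$. Since $Y>0$, the space $U$ has a $Y$-orthogonal basis consisting of:

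- mutually symplectically orthogonal canonical pairs, on each of which $Y$ equals $y_jI_2$;
- vectors in $\ker\Delta$, each of $Y$-norm one.

The inequality $Y+i\Delta\ge0$ gives $y_j\ge1$. Extend this basis to a symplectic basis of the whole phase space. Let $V^{(0)}$ be diagonal in that basis, with entries $y_j$ on the pairs above and $1$ elsewhere. Then $V^{(0)}+i\Omega\ge0$ and $LV^{(0)}L^T=Y$.

Let $P$ be the orthogonal projection onto $U^\perp$, and put $V^{(v)}=V^{(0)}+vP$ for $v\ge0$. This is again a valid covariance matrix with $LV^{(v)}L^T=Y$. Block inversion gives
$$\lim_{v\to\infty}\big(V^{(v)}\big)^{-1}=L^TY^{-1}L .$$
By (5), the nonzero eigenvalues of $L^TY^{-1}L\,(i\tilde\Omega)$ are those of $Y^{-1}(i\tilde\Delta)$. Hence $c(V^{(v)},\tilde\Omega)\to c$. By (3), the Gaussian state $\omega$ with covariance matrix $V^{(v)}$ satisfies $\|\omega^\Gamma\|_1\le c+\delta$ for a sufficiently large finite $v$.

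The parties now perform continuous-variable teleportation [BK98] with gain matrix $X$. They measure the commuting local observables $\hat r_{\rm in}-Z\hat r_{\rm ref}$ and exchange the vector of outcomes $m$. They then displace the output modes of $\omega$ by $Xm$. The final quadratures are
$$\hat r_{\rm out}+X(\hat r_{\rm in}-Z\hat r_{\rm ref})=X\hat r_{\rm in}+L\hat r_\omega .$$
On input $\sigma$, the output characteristic function is $\chi_\sigma(X^T\xi)\chi_\omega(L^T\xi)$. This is exactly (1), which proves (a).

For (b), choose $\delta$ so small that $\|\omega^\Gamma\|_1\le\lfloor c\rfloor+1$. Apply Proposition 1 and Lemma 3 to the state $\omega$. They show that a free channel prepares it from $\Phi_M$ with $M=\lfloor c\rfloor+2$. The parties do this at the start of the first round.

In round $t$, they measure the inputs of that round together with the corresponding reference modes, obtaining $m_t$. For every $t'\ge t$, they displace the output modes of round $t'$ by $X_{t't}m_t$. They then release the outputs of round $t$. Since $X_{t't}=0$ for $t'<t$, the total displacement is $Xm$. The composition of these rounds is therefore $\mathcal N$.

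Finally, let $\mathcal N$ be point-to-point with $c(\mathcal N)<\infty$, and suppose that $Ya=0$ for a real vector $a$. Then $a^T(Y+i\Delta)a=0$, so positivity gives $\Delta a=0$. Finiteness of $c(\mathcal N)$ gives $\tilde\Delta a=0$. For a point-to-point channel, $\Delta-\tilde\Delta=2\Omega_{\rm out}$ is invertible. Hence $a=0$. ∎

## V. Exact entanglement cost under LOCC

### A. Gaussian states and channels

A state has Schmidt number at most $M$ if it belongs to the closed convex hull of the pure states of Schmidt rank at most $M$. Such a state is the barycenter of a probability measure on these pure states [HSW05, Shi13]. Every state obtained from $\Phi_M$ by LOCC has Schmidt number at most $M$ [TH00].

The negativity of a Gaussian state is always finite, so it cannot certify an infinite Schmidt number. We use the growth of entire functions instead, in the spirit of Hardy's uncertainty principle in phase space [GZ01]. A determinant reduces any finite Schmidt rank to rank one.

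**Theorem 6 (Infinite Schmidt rank).** Let $\rho$ be a bipartite Gaussian state on finitely many modes. Suppose that
$$\rho\ge\int|\psi\rangle\langle\psi|\,d\mu(\psi)$$
for a nonzero positive measure $\mu$ carried by unit vectors of finite Schmidt rank. Then $\rho$ is separable.

**Proof.** Let $\rho$ be centered, with covariance matrix $V$. Throughout the proof, $C$ denotes a finite constant that may change from line to line.

*Step 1: a growth bound.* Let $|x\rangle$ be the coherent state with mean vector $x$. For each vector $\psi$, write
$$\langle x|\psi\rangle=e^{-|x|^2/4}F_\psi(x).$$
The Bargmann function $F_\psi$ is entire in the variables $(q_j-ip_j)/\sqrt2$. We write $x=(z,w)$, where $z$ collects Alice's complex variables and $w$ collects Bob's.

The function $\langle x|\rho|x\rangle$ is a constant multiple of $\exp[-x^T(V+I)^{-1}x]$. The hypothesis therefore implies
$$\int|F_\psi(x)|^2\,d\mu(\psi)\le Ce^{x^TKx},\qquad K:=\tfrac12I-(V+I)^{-1}.$$
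Multiply by $e^{-x^TKx-|x|}$ and integrate over $x$. By Tonelli's theorem, there is a unit vector $\psi$ of finite Schmidt rank $r$ for which $F=F_\psi$ satisfies
$$\int|F(x)|^2e^{-x^TKx-|x|}\,dx<\infty .$$
The submean inequality for $|F|^2$ on the unit ball around $x$ now gives
$$|F(x)|^2\le Ce^{x^TKx+C|x|}.\tag{7}$$

*Step 2: reduction to a product.* The Schmidt decomposition gives
$$F(z,w)=\sum_{i=1}^r g_i(z)h_i(w),$$
where the entire functions $g_i$ are linearly independent, and so are the $h_i$. We can thus choose points $a_1,\dots,a_r$ and $b_1,\dots,b_r$ such that
$$g(z):=\det[g_i(z+a_j)]_{i,j},\qquad h(w):=\det[h_i(w+b_k)]_{i,k}$$
are nonzero at the origin. By multiplicativity of the determinant,
$$g(z)h(w)=\det[F(z+a_j,w+b_k)]_{j,k}.$$
Each term on the right is a product of $r$ values of $F$, taken at bounded distance from $x$. Hence (7) implies
$$\ln|g(z)|^2+\ln|h(w)|^2\le r\,x^TKx+C(1+|x|).\tag{8}$$

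*Step 3: averaging.* Let $\mathcal S$ be the space of real symmetric matrices whose two diagonal blocks commute with $\Omega_A$ and $\Omega_B$, respectively. Let $\Sigma\in\mathcal S$ be positive semidefinite, and let $x=(z,w)$ be a centered Gaussian random vector with $\mathbb E[xx^T]=\Sigma$. The marginal law of $z$ is invariant under $z\mapsto e^{i\varphi}z$, and the same holds for $w$.

Setting $w=0$ in (8) bounds $\ln|g|$ from above by a quadratic function. The same argument applies to $\ln|h|$, so the expectations below are well defined. For fixed $z$, the function $\lambda\mapsto\ln|g(\lambda z)|$ is subharmonic on $\mathbb C$. Averaging first over the phase, we obtain, for every $t>0$,
$$\mathbb E\ln|g(tz)|\ge\ln|g(0)|,\qquad \mathbb E\ln|h(tw)|\ge\ln|h(0)| .$$
Together with (8), this gives
$$-\infty<\ln|g(0)h(0)|^2\le r\,t^2\operatorname{Tr}[K\Sigma]+C\big(1+t\,\mathbb E|x|\big).$$
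Letting $t\to\infty$, we conclude that $\operatorname{Tr}[K\Sigma]\ge0$.

*Step 4: duality.* The space $\mathcal S$ contains the positive definite matrix $I$. Semidefinite duality therefore yields a matrix $H\in\mathcal S^\perp$ with $K\ge H$. The elements of $\mathcal S^\perp$ are exactly the symmetric matrices $H=H_A\oplus H_B$ with $\Omega H\Omega^T=-H$.

The inequality $K\ge H$ reads
$$0<(V+I)^{-1}\le\tfrac12I-H .$$
Thus $I-2H>0$, and conjugation by $\Omega$ gives $I+2H>0$. Taking inverses, we find
$$V\ge\gamma:=(I+2H)(I-2H)^{-1}=\gamma_A\oplus\gamma_B .$$
The matrix $\gamma$ is positive definite and satisfies $\Omega\gamma\Omega^T=\gamma^{-1}$. It is therefore the covariance matrix of a pure product Gaussian state. As in [WW01], the inequality $V\ge\gamma$ shows that $\rho$ is a mixture of displacements of this product state. Hence $\rho$ is separable. ∎

**Corollary 7 (Exact LOCC cost).** The exact LOCC cost of a bipartite Gaussian state is zero if the state is separable and infinite otherwise. For a point-to-point Gaussian channel,
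$$E^{(p)}_{\rm LOCC}(\mathcal N)=E^{(s)}_{\rm LOCC}(\mathcal N)=\begin{cases}0&\text{if }\mathcal N\text{ is entanglement breaking},\\ \infty&\text{otherwise}.\end{cases}$$
In the infinite cases, no finite Schmidt rank suffices even for one copy or one use.

**Proof.** Separable states can be prepared without entanglement. By Theorem 6, an entangled Gaussian state has infinite Schmidt number, so LOCC cannot prepare it from any $\Phi_M$.

An entanglement-breaking channel is a measurement followed by a state preparation [HSW05], and so it is free. If $\mathcal N$ is not entanglement breaking, its output on a pure state with faithful input marginal is entangled [HSW05]. In particular, the Gaussian state $\sigma_s$ of Proposition 2 is entangled for $s>0$. Alice can prepare $\phi_s$ locally. An exact simulation of one or more uses of $\mathcal N$ would thus prepare $\sigma_s$ from $\Phi_M$ by LOCC, which is impossible. ∎

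There are entangled PPT Gaussian states [WW01], and there are PPT Gaussian channels that are not entanglement breaking [SSY11]. For all of them, the exact cost is zero under PPT-preserving operations and infinite under LOCC.

### B. Qubit channels with different parallel and sequential costs

In every case above, the parallel and sequential costs agree. They also agree for all qubit channels under LOCC with vanishing error [Fan26, AF26]. For exact LOCC simulation of qubit channels, they can differ by an arbitrarily large factor.

Fix $0<\alpha<1$. Choose qubit unit vectors $a_x$, $b_x$, and $e_x$, for $x\in\{0,1\}$, with
$$\langle a_0|a_1\rangle=\alpha/2,\qquad\langle b_0|b_1\rangle=1/2,\qquad\langle e_0|e_1\rangle=\alpha .$$
The map $a_x\mapsto b_x\otimes e_x$ is an isometry. Let $\mathcal N_\alpha$ be the channel from Alice to Bob obtained by discarding the second factor.

**Theorem 8.** For $0<\alpha<1$ and every $n$, we have $M^{(s)}_{\rm LOCC}(\mathcal N_\alpha^{\otimes n})=2^n$. Consequently $E^{(s)}_{\rm LOCC}(\mathcal N_\alpha)=1$, whereas
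$$E^{(p)}_{\rm LOCC}(\mathcal N_\alpha)\le\left\lfloor\frac1{\log_2(1+\alpha)}\right\rfloor^{-1},$$
which tends to zero as $\alpha\to0$.

**Proof.** The parallel bound is that of Yue and Chitambar for maximally correlated states [YC19], transferred to a channel. Let $N_x$ be the rank-one operator with $N_xa_x=b_x$ and $N_xa_{1-x}=0$. Then
$$\mathcal N_\alpha(\sigma)=\sum_{x,x'}S_{xx'}N_x\sigma N_{x'}^\dagger,\qquad S=\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix}.$$
If $(1+\alpha)^k\le2$, the matrix $S^{\otimes k}$ is diagonally dominant. It is then a sum of positive rank-one matrices, each supported on at most two indices. Thus $\mathcal N_\alpha^{\otimes k}$ has Kraus operators of rank at most two. Alice performs the corresponding instrument, announces its outcome, and teleports the remaining two-dimensional system. This simulates $k$ uses with one ebit.

Teleportation also gives $M^{(s)}_{\rm LOCC}\le2^n$. For the lower bound, fix an exact sequential protocol. Call a memory vector *valid for $m$ rounds* if, for every string $x_1,\dots,x_m$, running the last $m$ rounds from that vector on inputs $a_{x_1},\dots,a_{x_m}$ gives an output supported on $b_{x_1}\otimes\dots\otimes b_{x_m}$. We prove by induction that a nonzero vector valid for $m$ rounds has Schmidt rank at least $2^m$. The case $m=0$ is trivial.

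Let $v\ne0$ be valid for $m$ rounds. The next round is LOCC, so it has product Kraus operators $A_y\otimes B_y$. For continuous outcomes, sums over $y$ are read as integrals. Since all required outputs are pure,
$$(A_y\otimes B_y)(a_x\otimes v)=b_x\otimes v_{y,x},$$
where each $v_{y,x}$ is valid for $m-1$ rounds. Trace preservation gives
$$0\ne\langle a_0|a_1\rangle\|v\|^2=\langle b_0|b_1\rangle\sum_y\langle v_{y,0}|v_{y,1}\rangle .$$
Hence there is an outcome $y$ for which both $v_{y,0}$ and $v_{y,1}$ are nonzero.

Give Alice a reference qubit $R$. The product operator $A_y\otimes B_y$ sends
$$\Big(\sum_x|x\rangle_R\otimes a_x\Big)\otimes v\quad\text{to}\quad\sum_x|x\rangle_R\otimes b_x\otimes v_{y,x}.$$
The first vector has the same Schmidt rank as $v$. Since $b_0$ and $b_1$ are linearly independent, the Schmidt rank of the second is the sum of those of $v_{y,0}$ and $v_{y,1}$. This sum is at least $2^m$. A product operator cannot increase Schmidt rank, so the induction is complete.

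The initial maximally entangled vector is valid for $n$ rounds. Therefore $M\ge2^n$. ∎

## VI. Exact PPT entanglement cost of fundamental Gaussian channels

In this section, $E_{\rm PPT}$ denotes the common value of the parallel and sequential costs.

### A. Single-mode channels

For a single-mode point-to-point channel, $\tilde\Delta=-(1+\det X)J$. Theorem 4 gives
$$E_{\rm PPT}(\mathcal N)=\frac12\log_2\max\left\{1,\frac{(1+\det X)^2}{\det Y}\right\}.$$
If $\det Y=0$, complete positivity forces $\det X=1$, and the cost is infinite. This is the formula conjectured in [WW23] on the basis of [NFC09]. The minimum printed in that conjecture has to be read as a maximum.

For the pure-loss channel $\mathcal L_\eta$ of transmissivity $\eta$ and the pure-amplifier channel $\mathcal A_G$ of gain $G$, we obtain the two values left open in [WW23]:
$$E_{\rm PPT}(\mathcal L_\eta)=\log_2\frac{1+\eta}{1-\eta},\qquad E_{\rm PPT}(\mathcal A_G)=\log_2\frac{G+1}{G-1}.$$

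### B. A lossy beam splitter between the laboratories

Let one mode of Alice and one mode of Bob meet at a beam splitter with mixing angle $\varphi$, followed by pure loss of transmissivity $\eta<1$ on both outputs. If $O$ is the rotation by $\varphi$ and $\sigma_z=\operatorname{diag}(1,-1)$, then
$$Y=(1-\eta)I_4,\qquad\tilde\Delta=(\sigma_z-\eta\,O\sigma_zO^T)\otimes J .$$
The positive eigenvalue of $i\tilde\Delta$ is $[(1-\eta)^2+4\eta\sin^2\varphi]^{1/2}$, with multiplicity two. Hence
$$E_{\rm PPT}=\log_2\left(1+\frac{4\eta\sin^2\varphi}{(1-\eta)^2}\right).$$

### C. A lossy channel with memory

Consider a passive line with vacuum noise whose output amplitude in round $t$ is $\sum_{k\ge0}h_k$ times the input amplitude in round $t-k$. Assume that $\sum_k|h_k|<\infty$ and that
$$\eta(\varphi):=\Big|\sum_{k\ge0}h_ke^{ik\varphi}\Big|^2<1\quad\text{for all }\varphi .$$
The first $n$ rounds form a causal Gaussian channel $\mathcal N_n$, whose amplitude matrix is lower triangular and Toeplitz. By the singular value decomposition, $\mathcal N_n$ is equivalent under local passive unitaries to a product of pure-loss channels. Their transmissivities are the squared singular values of this matrix.

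The Avram–Parter theorem [Par86, Avr88] states that these singular values are asymptotically distributed as $\sqrt{\eta(\varphi)}$, with $\varphi$ uniform. Theorem 5 therefore gives
$$\lim_{n\to\infty}\frac1n\log_2M^{(s)}_{\rm PPT}(\mathcal N_n)=\int_0^{2\pi}\log_2\frac{1+\eta(\varphi)}{1-\eta(\varphi)}\,\frac{d\varphi}{2\pi}.$$

## VII. Concluding remarks

For Gaussian channels on finitely many modes, the Holevo–Werner bound is the exact PPT entanglement cost, in both the parallel and the sequential setting. Under LOCC, the exact cost of a Gaussian state or a point-to-point Gaussian channel takes only the values zero and infinity.

Several questions remain. We have not obtained a formula for the exact PPT cost of non-Gaussian infinite-dimensional channels. Theorem 5 does not cover two-way channels with memory whose noise matrix is singular. Finally, the proof of Theorem 8 relies on pure outputs, and it does not decide whether the two exact LOCC costs can differ for a channel with a full-rank Choi operator.

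## References

[Ade26] G. Adesso, Optimality of Gaussian entanglement of formation, arXiv:2608.01909.

[AF26] G. Adesso and K. Fang, Entanglement cost of all qubit-qudit states, arXiv:2612.26557.

[APE03] K. Audenaert, M. B. Plenio, and J. Eisert, Phys. Rev. Lett. **90**, 027901 (2003).

[Avr88] F. Avram, Probab. Theory Relat. Fields **79**, 37 (1988).

[BBCW13] M. Berta, F. G. S. L. Brandão, M. Christandl, and S. Wehner, IEEE Trans. Inf. Theory **59**, 6779 (2013).

[BDWW19] S. Bäuml, S. Das, X. Wang, and M. M. Wilde, Resource theory of entanglement for bipartite quantum channels, arXiv:1907.04181.

[BK98] S. L. Braunstein and H. J. Kimble, Phys. Rev. Lett. **80**, 869 (1998).

[DVV77] B. Demoen, P. Vanheuverzwijn, and A. Verbeure, Lett. Math. Phys. **2**, 161 (1977).

[Fan26] K. Fang, Entanglement cost of simulating qubit channels, arXiv:2612.03467.

[GA26] Y. Gao and G. Adesso, Entanglement cost and classical capacity of multimode Gaussian states and channels, arXiv:2611.22915.

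[GS21] G. Gour and C. M. Scandolo, Phys. Rev. A **103**, 062422 (2021).

[GZ01] K. Gröchenig and G. Zimmermann, J. London Math. Soc. **63**, 205 (2001).

[HSW05] A. S. Holevo, M. E. Shirokov, and R. F. Werner, Separability and entanglement-breaking in infinite dimensions, arXiv:quant-ph/0504204.

[HW01] A. S. Holevo and R. F. Werner, Phys. Rev. A **63**, 032312 (2001).

[LMGA17] P. Liuzzo-Scorpo, A. Mari, V. Giovannetti, and G. Adesso, Phys. Rev. Lett. **119**, 120503 (2017).

[LMR25] L. Lami, F. A. Mele, and B. Regula, Phys. Rev. Lett. **134**, 090202 (2025).

[MSL26] F. A. Mele, S. Sen, and L. Lami, Cost of entanglement simplified: a single-letter formula (after all), arXiv:2611.41528.

[NFC09] J. Niset, J. Fiurášek, and N. J. Cerf, Phys. Rev. Lett. **102**, 120501 (2009).

[Par86] S. V. Parter, Linear Algebra Appl. **80**, 115 (1986).

[Shi13] M. E. Shirokov, Math. Notes **93**, 766 (2013).

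[SSY11] G. Smith, J. A. Smolin, and J. Yard, Nat. Photonics **5**, 624 (2011).

[TDR18] S. Tserkis, J. Dias, and T. C. Ralph, Phys. Rev. A **98**, 052335 (2018).

[TH00] B. M. Terhal and P. Horodecki, Phys. Rev. A **61**, 040301(R) (2000).

[VW02] G. Vidal and R. F. Werner, Phys. Rev. A **65**, 032314 (2002).

[Wil18] M. M. Wilde, Phys. Rev. A **98**, 042338 (2018).

[WW01] R. F. Werner and M. M. Wolf, Phys. Rev. Lett. **86**, 3658 (2001).

[WW23] X. Wang and M. M. Wilde, Phys. Rev. A **107**, 012429 (2023); arXiv:1809.09592.

[WW24] X. Wang and M. M. Wilde, Errata, doi:10.5281/zenodo.11061607 (2024).

[YC19] Q. Yue and E. Chitambar, J. Math. Phys. **60**, 112204 (2019).
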